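# How Many Arms Must Be Explored Together? Limits of Risk-Averse Explore-Then-Commit Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explore-then-commit bandits with $K$ dependent arms, where the goal is to select the arm most likely to collect the largest total reward in $M$ exploitations. The known guarantee requires every experiment to reveal all $K$ arms. We determine how far this requirement can be relaxed when an experiment reveals only $j$ adaptively chosen arms. There is an error floor that no number of experiments removes. Within a factor $1-2/K$, it equals the error of best polynomial approximation of the AND function, which we evaluate up to absolute constants for every degree. In particular, a small tolerance $\Delta$ becomes attainable at $j\approx\sqrt{2K\ln(1/\Delta)}$. For finitely many experiments, one explicit formula gives the minimax tolerance for all parameter values, up to a factor logarithmic in the tolerance. The rate has transitions at $j/K=1/2$ and $j/K\approx0.640$.

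## I. Introduction

In an explore-then-commit bandit, a player experiments with several arms and then commits to one of them. If the chosen arm is used only a few times, as with a treatment or a single investment, the expected reward can be a poor criterion. Yekkehkhany, Arian, Hajiesmaili and Nagi [1] proposed to choose the arm most likely to earn the largest total in $M$ exploitations. They showed that $O(M\Delta^{-2}\ln(K/\epsilon))$ experiments suffice to find, with probability $1-\epsilon$, an arm whose winning probability is within $\Delta$ of the best.

The winning probability depends on the joint law of the rewards. For dependent arms, the theorems of [1] therefore require all $K$ arms to be explored simultaneously. This is a strong demand, since a trial may have room for only some of the treatments. In this paper, an experiment reveals $j$ arms of the player's choice. We call $j$ the *width*, and we ask what can be guaranteed at each width.

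**Contributions:** We prove lower bounds for all adaptive algorithms, together with algorithms that nearly meet them.

1. With unlimited experiments, the best tolerance equals the error of best approximation of AND on $K-2$ bits by polynomials of degree $j-2$, within a factor $1-2/K$. This holds for every $M$ (Theorem 1).
2. We determine that approximation error up to absolute constants, uniformly in the degree and the number of bits (Theorem 2).
3. With $N$ experiments, we determine the best tolerance up to a factor logarithmic in the tolerance, uniformly in $K,j,M,N$ and $\epsilon$ (Theorem 3).

**Organization of the Paper:** Section II reviews earlier work. Section III states the problem and gives an example. Section IV presents the algorithms and the main theorems. Section V evaluates the bounds numerically, and Section VI concludes. Two lemmas and one corollary are proved in the Appendix.

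## II. Related Work

For $M=1$, the most probable winner is the plurality winner of a random ranking. The closest work is by Halpern, Hossain and Tucker-Foltz [2]. They proved that the rankings of all sets of $K-1$ candidates do not determine the plurality winner. Their construction orders two adjacent candidates by the parity of the number of candidates above them, and it yields a gap of $2^{-(K-2)}$. We use their adjacent pair and find the largest possible gap at every width, within a factor $1-2/K$. Bentert and Skowron [3] studied scoring rules on random subsets, and our second algorithm is such a rule. Simchowitz et al. [4] used dependent arms in lower bounds for a different subset-selection problem.

The degree needed to approximate AND on $n$ bits within $\eta\in[2^{-n},1/3]$ is $\Theta(\sqrt{n\ln(1/\eta)})$ [5]. This determines the error up to a constant in the exponent. The problem is closely tied to approximate inclusion–exclusion [6], [7]. The lower bound in Theorem 2 is essentially the dual polynomial of Bogdanov et al. [8]. The dual problem concerns polynomials with a multiple zero at $1$, which were studied on the unit circle in [9] and through discrete orthogonal polynomials in [10]. The latter method gives the exponent in Theorem 2 but not the prefactor. To our knowledge, the upper bound that matches up to a constant is new.

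In lossy population recovery, each bit of a sample is seen independently with probability $\alpha$. Polyanskiy, Suresh and Wu [11] showed that accuracy $\delta$ costs $\delta^{-2\max\{1,(1-\alpha)/\alpha\}}$ samples up to logarithmic factors; see also [12], [13]. The threshold $1/2$ and the exponent in parts (i) and (ii) of Corollary 2 are the analogues of their result. Their model has no floor, because a sample is complete with positive probability. The floor and the second threshold come from the hard limit on the width.

The diagonalization of hypergeometric sampling by Hahn polynomials is classical. Williamson [14] recently applied it to bounded indistinguishability. A direct passage from its $\ell_2$ estimates to probability distributions loses a power of $K$. Lemma 2 avoids this loss by localization.

## III. Problem Statement

Let $K\ge3$ and $2\le j\le K$. The reward vector $\mathbf R=(R_1,\dots,R_K)$ has an unknown joint density, so ties have probability zero. In each of $N$ experiments, the player chooses a set $S$ of $j$ arms, using past observations and private randomness. A fresh copy of $\mathbf R$ is drawn and its coordinates in $S$ are revealed. The player then commits to an arm $\hat k$.

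Let $\mathbf R^M$ be the sum of $M$ independent copies of $\mathbf R$, and let $p_k$ be the probability that $R_k^M$ is its largest coordinate. The regret of [1] is
$$r_M(\Delta)=P\big(\max_kp_k-p_{\hat k}\ge\Delta\big).$$

**Definition 1.** The *minimax tolerance* $\Delta_N=\Delta_N(K,j,M,\epsilon)$ is the infimum of all $\Delta$ for which some algorithm with $N$ experiments has $r_M(\Delta)\le\epsilon$ for every density. The *floor* is $\Delta_\infty=\inf_N\Delta_N$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We put $\alpha=j/K$ and
$$T=\frac{N}{M\ln(1/\epsilon)},\qquad h(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{i\ge1}\frac{x^{2i}}{i(2i-1)}.$$
For $0\le w<K$ and $0\le v<j$, define the hypergeometric matrix
$$H_{K,j}(w,v)=\binom wv\binom{K-1-w}{j-1-v}\Big/\binom{K-1}{j-1}.$$
If $w$ arms beat a given arm, this is the probability that $v$ of them lie in a uniformly random $j$-set containing it.

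### A. Illustrative Example

**Example 1.** Let $K=3$, $j=2$ and $M=1$. In one instance, the rankings $1\succ2\succ3$, $2\succ1\succ3$ and $3\succ2\succ1$ have probabilities $1/2$, $1/4$ and $1/4$. In a second instance, arms 1 and 2 are exchanged. Every pairwise comparison has the same law in both instances. However, the winning probabilities are $(1/2,1/4,1/4)$ and $(1/4,1/2,1/4)$.

Here the order of arms 1 and 2 is correlated with the position of arm 3, and no pair reveals the correlation. Our lower bounds replace arm 3 by $K-2$ arms and optimize this correlation. They also ensure that the numerical rewards reveal nothing more, and that the effect survives summation over $M$ rounds.

## IV. Commitment after Experiments of Limited Width

We treat unlimited experimentation in Subsection IV-A and a finite number of experiments in Subsection IV-B. Both lower bounds use the following lemma, which is proved in the Appendix.

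**Lemma 1.** Let $H'=H_{K-1,j-1}$. Let $\mu$ be a probability vector on $\{0,\dots,K-2\}$, and let $\psi$ be a real vector with $|\psi|\le\mu$ and $\psi(0)>0$. With $0/0=0$, put
$$\chi(\psi,\mu)=\sum_v\frac{(\psi H')(v)^2}{(\mu H')(v)}.$$

(a) If $\psi H'=0$ and $\epsilon<1/2$, then $\Delta_\infty\ge(1-2/K)\psi(0)$.

(b) If $|\psi|\le\mu/2$, $\epsilon\le1/8$ and $T\chi(\psi,\mu)\le1/25$, then $\Delta_N\ge\psi(0)/5$.

Both bounds hold even if rewards are restricted to $[0,1]$.

### A. The Midpoint Algorithm and the Floor

Define
$$\mathcal E(n,D)=\min_{\deg q<D}\ \max_{w\in\{0,\dots,n\}}\big|q(w)-\mathbb 1\{w=0\}\big|.$$
By symmetrization, this is the error of best approximation of AND on $n$ bits in degree below $D$. For $1\le D\le n$, linear programming duality gives
$$\mathcal E(n,D)=\max\{\psi(0):\ \|\psi\|_1=1,\ \psi\perp\text{all polynomials of degree}<D\}.\tag{1}$$

Let $\mathcal E=\mathcal E(K-2,j-1)$, and let $q$ attain it. For distinct arms $a$ and $b$, let $W_{ab}$ be the number of arms outside $\{a,b\}$ whose total exceeds $R_a^M$. Put
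$$\pi_{ab}=P(R_a^M>R_b^M),\qquad z_{ab}=\mathbb E\big[\mathbb 1\{R_a^M>R_b^M\}\,q(W_{ab})\big].$$
Since $\deg q\le j-2$, each of these is a fixed linear combination of probabilities of events that involve at most $j$ arms. We call $M$ consecutive experiments on the same set a *block*.

> **Algorithm 1: The Midpoint Algorithm**
>
> **Experimentation Phase:** Run the same number of blocks on every $j$-set. Form empirical estimates $\hat\pi_{ab}$ and $\hat z_{ab}$.
>
> Calculate $\hat m_a=\frac12\big[\max_{b\ne a}(\hat z_{ab}-\mathcal E\hat\pi_{ab})+\min_{b\ne a}(\hat z_{ab}+\mathcal E\hat\pi_{ab})\big]$.
>
> **Exploitation:** Play $\hat k=\arg\max_a\hat m_a$.

**Theorem 1.** For every $M\ge1$ and $0<\epsilon<1/2$,
$$\Big(1-\frac2K\Big)\,\mathcal E(K-2,j-1)\ \le\ \Delta_\infty\ \le\ \mathcal E(K-2,j-1).$$

*Proof.* The lower bound is trivial for $j=K$, where $\mathcal E=0$. Otherwise take $\psi$ attaining (1), and let $\mu=|\psi|$. Every column of $H'$ is a polynomial in $w$ of degree at most $j-2$. Hence $\psi H'=0$, and Lemma 1(a) applies.

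For the upper bound, note that arm $a$ wins exactly when $R_a^M>R_b^M$ and $W_{ab}=0$. Therefore $|p_a-z_{ab}|\le\mathcal E\pi_{ab}$ for every $b\neq a$. Let $m_a$ be the value of $\hat m_a$ computed from exact probabilities. It is the midpoint of the intersection of the intervals $z_{ab}\pm\mathcal E\pi_{ab}$, and this intersection contains $p_a$. Thus
$$|p_a-m_a|\le\mathcal E\pi_{ab}\quad\text{for every }b\ne a.$$

Fix $\eta>0$. By Hoeffding's inequality, for some $N$ independent of the density, $\max_a|\hat m_a-m_a|\le\eta$ with probability at least $1-\epsilon$. On this event, every $a\ne\hat k$ satisfies
$$p_a-p_{\hat k}\le\mathcal E(\pi_{a\hat k}+\pi_{\hat ka})+2\eta=\mathcal E+2\eta.\qquad\blacksquare$$

We next evaluate $\mathcal E$. Let $F$ be the distribution function of $\mathrm{Bin}(n,1/2)$.

**Theorem 2.** Let $1\le D\le n$ and $\ell=n-D$. Then
$$\sqrt{F(\lfloor\ell/2\rfloor)\,F(\lceil\ell/2\rceil)}\ \le\ \mathcal E(n,D)\ \le\ e^{-nh(D/n)/2},\tag{2}$$
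and
$$\mathcal E(n,D)\asymp\frac{e^{-nh(D/n)/2}}{1+D\sqrt{\ell}/n}.\tag{3}$$

*Proof.* If $D=n$, the only vectors allowed in (1) are $\pm2^{-n}(-1)^w\binom nw$. Then $\mathcal E(n,n)=2^{-n}$ and both claims hold. Assume from now on that $\delta=D/n<1$.

*Upper bound in (2).* Let $\psi$ attain (1). Put
$$r=\sqrt{\frac{1-\delta}{1+\delta}},\qquad\beta=\frac{2r}{1+r^2}=\sqrt{1-\delta^2},\qquad B_1(u)=\frac{r-u}{1-ru},\qquad B_2(u)=\frac{r+u}{1+ru},$$
and
$$\Phi(u)=u^{-D}\sum_{w=0}^n\psi(w)B_1(u)^wB_2(u)^{n-w}.$$
The polynomial $\sum_w\psi(w)z^w$ vanishes to order at least $D$ at $z=1$, and $B_1(0)=B_2(0)\neq0$. Hence $\Phi$ is analytic on the closed unit disc. On the unit circle $|B_1|=|B_2|=1$, so $|\Phi|\le1$ throughout the disc. Since $B_1(r)=0$ and $B_2(r)=\beta$,
$$\psi(0)=r^D\beta^{-n}\,\Phi(r)=e^{-nh(\delta)/2}\,\Phi(r).\tag{4}$$

*Upper bound in (3).* We bound $\Phi(r)$ more carefully. Use the variable $z=B_1(u)$, so that $u=B_1(z)$. On the circle $z=e^{i\tau}$, write
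$$y=\operatorname{Re}u=\frac{\beta-\cos\tau}{1-\beta\cos\tau},\qquad u^{-D}B_1(u)^wB_2(u)^{n-w}=e^{i\varphi_w(\tau)}.$$
The derivatives of $\arg B_1(u)$ and $\arg B_2(u)$ with respect to $\arg u$ are $\delta/(1-\beta y)$ and $\delta/(1+\beta y)$. With $y_w=(n-2w)/(n\beta)$, this gives
$$\varphi_w'(\tau)=w+(n-w)\frac{1-\beta y}{1+\beta y}-n(1-\beta y)=\frac{n\beta^2\,y\,(y-y_w)}{1+\beta y}.$$

Let $\omega=(1-z^2)(1+u^2)$. On the circle, $\omega=2uy(1-z^2)$ and $|\omega|=4|y\sin\tau|$. The mean value property of $\omega\Phi$ at $z=0$ yields
$$(1+r^2)\,|\Phi(r)|\le\max_w\Big|\frac1{2\pi}\int_0^{2\pi}\omega\,e^{i\varphi_w}\,d\tau\Big|.$$

The map $\cos\tau\mapsto y$ is a bijection of $[-1,1]$ whose derivative has absolute value at least $\delta^2/4$. Let $x_w$ be the preimage of the point of $[-1,1]$ nearest to $y_w$. Then $|y-y_w|\ge\delta^2|\cos\tau-x_w|/4$. After cancelling the factor $y$,
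$$\Big|\frac{\omega}{\varphi_w'}\Big|\le\frac{32}{n\beta^2\delta^2\,|\cos\tau-x_w|}.$$

For $\eta>0$, the set $\{|\cos\tau-x_w|<\eta\}$ contributes at most $16\eta$ to the integral, because $|\omega|\le4|\sin\tau|$. Its complement consists of at most two arcs. On the circle, the real and imaginary parts of $\omega/\varphi_w'$ are rational functions of $z$ of absolutely bounded degree, so they have a bounded number of monotone pieces. The total variation of $\omega/\varphi_w'$ on the arcs is therefore at most $C$ times its supremum there. Integration by parts bounds the contribution of the arcs by $C/(n\beta^2\delta^2\eta)$.

Taking $\eta=1/(\sqrt n\beta\delta)$ gives
$$|\Phi(r)|\le\frac{C}{\sqrt n\,\beta\delta}\le\frac{Cn}{D\sqrt\ell}.$$
Together with $|\Phi(r)|\le1$ and (4), this is the upper bound in (3).

*Lower bound in (2).* We follow [8]. Put $a=\lfloor\ell/2\rfloor$ and $b=\lceil\ell/2\rceil$. On the uniform cube $\{-1,1\}^n$, let $A_l(x)=\sum_{|I|\le l}\prod_{i\in I}x_i$. Then $A_l(\mathbf 1)=\mathbb EA_l^2=2^nF(l)$.

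The function $f=x_1\cdots x_nA_aA_b$ contains only multilinear monomials of degree at least $D$. It is thus orthogonal to $q(w(x))$, where $\deg q<D$ and $w(x)$ counts the negative coordinates. For the optimal $q$, Cauchy–Schwarz gives
$$2^nF(a)F(b)=\mathbb E\big[f\cdot(\mathbb 1\{w=0\}-q(w))\big]\le\mathcal E(n,D)\,2^n\sqrt{F(a)F(b)}.$$

*Lower bound in (3).* Let $l\in\{a,b\}$ and $s=n/(D+\sqrt n)$. We claim that $F(l)\ge cs\,2^{-n}\binom nl$. This is trivial if $s\le8$. If $s>8$, every integer $i\in[l-s,l]$ satisfies $i\ge n/4$ and $n-2i+1\le3n/s$. Hence $\binom ni/\binom n{i-1}\le1+12/s$, and the claim follows by summing the last $\lfloor s\rfloor+1$ terms of $F(l)$.

Let $G(x)=2^{-n}n^nx^{-x}(n-x)^{-(n-x)}$, so that $G(\ell/2)=e^{-nh(\delta)/2}$. Stirling's formula gives $2^{-n}\binom nl\ge cG(l)/\sqrt{\ell+1}$. Second differences of $x\ln x$ with step $1/2$ are at most $\ln2$, so $G(a)G(b)\ge G(\ell/2)^2/4$. Finally, $\sqrt{\ell+1}/s\le2+D\sqrt\ell/n$. Inserting these bounds in (2) completes the proof. ∎

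Since $h(x)=x^2+O(x^4)$, Theorems 1 and 2 give the following. The second statement uses the central limit theorem in (2) and the trivial bound $\mathcal E\le1/2$.

**Corollary 1.** For $2\le j<K$, every $M$ and every $0<\epsilon<1/2$,
$$\Delta_\infty\asymp\frac{\exp\!\big(-\frac{K-2}{2}\,h\big(\frac{j-1}{K-2}\big)\big)}{1+j\sqrt{K-j}/K}.$$
If $j=o(\sqrt K)$, then $\Delta_\infty\to1/2$. If $\Delta\to0$ and $\ln(1/\Delta)=o(K)$, the least width at which tolerance $\Delta$ is attainable is $(1+o(1))\sqrt{2K\ln(1/\Delta)}$.

### B. The Rank-Score Algorithm and the Minimax Rate

Define
$$\lambda_d(K)=\prod_{i=1}^d\frac{K-i}{K+i},$$
which vanishes for $d\ge K$ and satisfies $\lambda_d(K)\le e^{-d(d+1)/K}$. For $0\le d<K$, let $\kappa_d=\lambda_d(j)/\lambda_d(K)$. This sequence is nonincreasing. The minimax rate is governed by
$$\Psi(T)^2=\max_{0\le d<K}\frac{\lambda_d(K)^2}{\lambda_d(K)+T\lambda_d(j)}=\max_{0\le d<K}\frac{\lambda_d(K)}{1+T\kappa_d}.$$

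We use the Hahn polynomials with both parameters zero [15, Sec. 9.5]. For $0\le d,d'<K$, they and their orthogonality relations are
$$Q_d^K(w)=\sum_{i=0}^d(-1)^i\binom di\binom{d+i}i\frac{\binom wi}{\binom{K-1}i},\qquad\sum_{w=0}^{K-1}Q_d^K(w)Q_{d'}^K(w)=\frac{K\,\mathbb 1\{d=d'\}}{(2d+1)\lambda_d(K)}.$$
Let $\phi_d^K=Q_d^K/\|Q_d^K\|_2$ and $\rho_d(K)=(1+d/K)\lambda_d(K)$. Since $Q_d^K(0)=1$,
$$\phi_d^K(0)^2=\frac{(2d+1)\lambda_d(K)}K=\rho_d(K)-\rho_{d+1}(K).\tag{5}$$

For $i<j$, the matrix $H_{K,j}$ maps $\binom vi/\binom{j-1}i$ to $\binom wi/\binom{K-1}i$. Hence $H_{K,j}Q_d^j=Q_d^K$ for $d<j$. Equivalently, $H_{K,j}\phi_d^j=s_d\phi_d^K$, where $s_d=s_d(K,j)=\sqrt{\kappa_d/\alpha}$. Expanding in these orthonormal bases gives
$$\|\psi H_{K,j}\|_2\le s_D(K,j)\,\|\psi\|_2\quad\text{if }\psi\perp\text{all polynomials of degree}<D.\tag{6}$$

For $1\le d<K$ we have $\lambda_{d-1}(K-1)/\lambda_d(K)=(1+\frac dK)(1+\frac d{K-1})$. With $d^-=\max(d-1,0)$, it follows that for $0\le d<K$ and $j\ge2$,
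$$\lambda_d(K)\le\lambda_{d^-}(K-1)\le4\lambda_d(K),\qquad s_{d^-}(K-1,j-1)\le3s_d(K,j).\tag{7}$$

> **Algorithm 2: The Rank-Score Algorithm**
>
> **Input:** $N$, $M$, $\epsilon$. Let $D$ be the number of indices $d$ with $\alpha T\kappa_d\ge1$, and let $g=\frac1j\sum_{d<D}(2d+1)\lambda_d(K)Q_d^j$.
>
> **Experimentation Phase:** Run $\lfloor N/M\rfloor$ blocks, each on an independent uniformly random $j$-set $S$. In each block, an arm of $S$ whose total is beaten by $v$ arms of $S$ scores $g(v)$. Arms outside $S$ score $0$.
>
> **Exploitation:** Play an arm with the largest total score.

For $j=K$ and $T\geq1$, the algorithm counts wins. For $D=2$, it uses Borda scores.

**Theorem 3.** For all $K\ge3$, $2\le j\le K$, $M,N\ge1$ and $0<\epsilon\le1/8$, with $\Psi=\Psi(T)$,
$$\frac{c\,\Psi}{\sqrt{\ln(e/\Psi)}}\ \le\ \Delta_N\ \le\ C\,\Psi\sqrt{\ln(e/\Psi)}.$$
Algorithm 2 attains the upper bound.

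The hard instances come from the next lemma, which is proved in the Appendix.

**Lemma 2.** Let $n=K-2$, $0\le D\le n$ and $\Lambda=16\max(1,D^2/n)$. There are a probability vector $\mu$ and a vector $\psi$ on $\{0,\dots,n\}$ such that
$$|\psi|\le\mu/2,\qquad\psi(0)\ge c\sqrt{\lambda_D(K-1)/\Lambda},\qquad\chi(\psi,\mu)\le s_D(K-1,j-1)^2.$$

*Proof of Theorem 3.* Write $\lambda_d=\lambda_d(K)$ and $\rho_d=\rho_d(K)$.

*Step 1: rescaling.* We first show that for every $T\ge0$,
$$\Psi(\alpha T)^2\le6\,\Psi(T)^2.\tag{8}$$
This is immediate if $\alpha>1/2$. Suppose that $\alpha\le1/2$, and put $\gamma=1/\alpha-1\ge1$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\ln\frac{j+i}{j-i}\ge\frac1\alpha\ln\frac{K+i}{K-i}$ for $1\le i<j$. Therefore
$$\kappa_d/\lambda_d^{\gamma}\ \text{ is nonincreasing in }d.\tag{9}$$

Given $d<j$, let $d'\le j$ be the first index with $\kappa_{d'}\le\alpha\kappa_d$. By (9),
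$$\lambda_{d'-1}/\lambda_d\ge\alpha^{1/\gamma}=(1+\gamma)^{-1/\gamma}\ge1/2.$$
Also $\lambda_{d'}\ge\lambda_{d'-1}/3$, because $d'\le K/2$. Hence $\lambda_d/(1+\alpha T\kappa_d)\le6\lambda_{d'}/(1+T\kappa_{d'})$. The terms with $d\ge j$ do not depend on $T$, so (8) follows.

*Step 2: lower bound.* Fix $0\le d<K$ and apply Lemma 2 with $D=d^-$. Multiply $\psi$ by $(1+25Ts_D(K-1,j-1)^2)^{-1/2}$, so that Lemma 1(b) applies. Since $K\le3n$ and $\lambda_d\le e^{-d^2/K}$, we have $\Lambda\le48\ln(e/\lambda_d)$. Using (7), we obtain
$$\Delta_N^2\ge\frac{c\,\lambda_d}{(1+T\kappa_d/\alpha)\ln(e/\lambda_d)}.\tag{10}$$
Choose $d$ attaining $\Psi(T/\alpha)$. By (8), $\lambda_d\ge\Psi(T/\alpha)^2\ge\Psi^2/6$. The lower bound follows.

*Step 3: upper bound.* Let $D$ and $g$ be as in Algorithm 2, and put
$$\Gamma^2=\sum_{d=0}^{K-1}(\rho_d-\rho_{d+1})\min\Big\{1,\frac1{\alpha T\kappa_d}\Big\}=\rho_D+\frac{\|g\|_2^2}T.$$
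The second equality follows from (5) and $g=\sum_{d<D}\phi_d^K(0)\phi_d^j/(\alpha s_d)$. We claim that
$$\Delta_N\le5\Gamma.\tag{11}$$
If $T<1$, then $\Gamma=1$ and there is nothing to prove. Otherwise there are $N_0\ge N/(2M)$ blocks. Let $\bar Y\in\mathbb R^K$ be the average of their score vectors.

Consider one block, and let $W_k$ be the number of arms, observed or not, whose total exceeds that of arm $k$. Given all totals, arm $k$ has expected score
$$\alpha(H_{K,j}g)(W_k)=\mathbb 1\{W_k=0\}-\sum_{d\ge D}\phi_d^K(0)\phi_d^K(W_k).$$
The vector $(W_1,\dots,W_K)$ is a permutation of $(0,\dots,K-1)$. By (5), the $K$ error terms therefore form a vector of norm exactly $\sqrt{\rho_D}$. Jensen's inequality gives $\|\mathbb E\bar Y-p\|_2\le\sqrt{\rho_D}$.

Every score vector has norm $\|g\|_2$. Hence $\mathbb E\|\bar Y-\mathbb E\bar Y\|_2\le\|g\|_2/\sqrt{N_0}$, and changing one block changes this norm by at most $2\|g\|_2/N_0$. By the bounded differences inequality, with probability at least $1-\epsilon$,
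$$\|\bar Y-\mathbb E\bar Y\|_2\le\|g\|_2\,\frac{1+\sqrt{2\ln(1/\epsilon)}}{\sqrt{N_0}}\le\frac{3\|g\|_2}{\sqrt T}.$$
On this event $\max_kp_k-p_{\hat k}\le\sqrt2\,\|\bar Y-p\|_2\le\sqrt{20}\,\Gamma$. This proves (11).

Finally, (8) and $\rho_d\le2\lambda_d$ give $\min\{1,1/(\alpha T\kappa_d)\}\le24\Psi^2/\rho_d$. Since $\rho_d$ decreases from $1$ to $0$,
$$\Gamma^2\le\int_0^1\min\{1,24\Psi^2/u\}\,du\le24\,\Psi^2\ln(e/\Psi^2).\qquad\blacksquare$$

The following corollary describes the main regimes. Its proof is in the Appendix.

**Corollary 2.** Let $K\to\infty$ and $\epsilon\le1/8$.

(i) If $j\le K/2$, $(j/K)\ln T\to\infty$ and $\ln T=o(j)$, then $\Delta_N=T^{-(1+o(1))\,j/(2(K-j))}$.

(ii) If $j/K\to a\in(1/2,1]$, $T\ge1$ and $\ln T=o(K)$, then $\Delta_N=\Theta(T^{-1/2})$, with constants depending only on $a$.

(iii) If $j/K\to a\in(0,1)$ and $(\ln T)/K\to t>0$, then
$$\frac2K\ln\frac1{\Delta_N}\ \to\ \min\Big\{h(a),\ \min_{0\le x\le a}\max\{h(x),\ t+2h(x)-a\,h(x/a)\}\Big\}.$$
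This limit equals $\min\{t,h(a)\}$ for every $t>0$ if and only if $a\ge a^*$. Here $a^*\approx0.640$ is the positive root of $h(a)=a\ln2$.

In the range of (ii), order $M\Delta^{-2}\ln(1/\epsilon)$ experiments are necessary and sufficient. Thus the guarantee of [1] survives at any fixed fraction of the arms above one half. Its factor $M$ is necessary, and without ties its $\ln K$ is not. In the range of (i), the exponent $2$ becomes $2(K-j)/j$. By (iii), on the exponential scale the square-root rate continues all the way down to the floor exactly when $a\ge a^*$.

**Remark 1.** For $M=1$, both algorithms use only the observed rankings. Theorems 1 and 3 therefore also hold for choosing an approximate plurality winner when each sampled voter ranks $j$ candidates.

## V. Numerical Results

The table evaluates Theorem 1 and (2) for $K=102$, using also $\mathcal E\le1/2$. The entries are proved bounds, rounded outward, and involve no simulation. They hold for every $M$.

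| Width $j$ | Floor is at least | Floor is at most |
|---|---|---|
| 11 | $0.18$ | $0.5$ |
| 21 | $0.027$ | $0.134$ |
| 31 | $0.0017$ | $0.0104$ |
| 41 | $3.8\times10^{-5}$ | $2.7\times10^{-4}$ |

For example, tolerance $0.02$ is impossible at width 21 and attainable at width 31. The parity construction of [2] has gap $2^{-100}$ at this value of $K$.

## VI. Conclusion and Future Work

Simultaneous exploration of all dependent arms is needed only for exact identification. A small tolerance $\Delta$ becomes attainable at width about $\sqrt{2K\ln(1/\Delta)}$, and it becomes attainable at the usual cost once the width exceeds half of the arms by a fixed fraction. The floor is determined up to absolute constants at every width. For finite $N$, the two bounds of Theorem 3 differ by a factor of order $\ln(e/\Psi)$, and we have not closed this gap uniformly. It also remains to determine how much structural assumptions, such as a few common factors driving all rewards, reduce the required width.

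## Appendix

### Proof of Lemma 1

Put $\tilde\mu=(1-2/K)\mu+(2/K)\delta_0$ and $\tilde\psi=(1-2/K)\psi$, where $\delta_0$ is the point mass at $0$. Then $\chi(\tilde\psi,\tilde\mu)\le\chi(\psi,\mu)$. Let $a=1$ in part (a) and $a=1/M$ in part (b). Let $L$ be a large multiple of $M$, and let $B=2M(L+2)$.

For $\theta\in\{+1,-1\}$, instance $\theta$ generates a reward vector as follows.

1. Draw a level $U$ uniformly from $\{1,\dots,L\}$. Call the draw *active* if $U>(1-a)L$.
2. Independently draw $W\sim\tilde\mu$, and a uniformly random set $X\subseteq\{3,\dots,K\}$ of size $W$.
3. Given $(U,X)$, draw $\sigma\in\{\pm1\}$. Its mean is $\theta\tilde\psi(W)/\tilde\mu(W)$ if the draw is active, and $0$ otherwise.
4. Independently draw $Z_2$ uniformly from $\{1,\dots,L\}$. Let $Z_1\in\{1,\dots,L\}$ be congruent to $Z_2+\sigma$ modulo $L$. For $k\ge3$, let $Z_k=(L+1)\mathbb 1\{k\in X\}$.
5. Set $R_k=B^UZ_k+\xi_k$, with independent $\xi_k$ uniform on $[0,1]$.

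The vector $\mathbf R$ has a density, and a common rescaling places it in $[0,1]^K$.

*Winning probabilities.* Suppose that the highest level $u$ among $M$ draws is attained only once. The other draws and all the noise add between $0$ and $M(L+2)B^{u-1}<B^u$ to each coordinate. The winner is then a maximizer of the vector $Z$ of the highest draw.

As $L\to\infty$, with probability tending to one the highest level is unique and $Z_1-Z_2=\sigma$ in that draw. The highest level is active with probability $\pi=1-(1-a)^M$. Arms $3,\dots,K$ are exchangeable. Hence
$$p_1\to\frac{\tilde\mu(0)+\theta\pi\tilde\psi(0)}2,\qquad p_2\to\frac{\tilde\mu(0)-\theta\pi\tilde\psi(0)}2,\qquad p_k\to\frac{1-\tilde\mu(0)}{K-2}\le\frac1K\quad(k\ge3).$$
The first two limits are at least $1/K$. So arm 1 is best for $\theta=+1$, arm 2 is best for $\theta=-1$, and every other arm trails the best by at least $\pi\tilde\psi(0)-o(1)$.

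*Information.* Each of $Z_1$ and $Z_2$, taken alone, is uniform and independent of $(U,X)$. An experiment that omits arm 1 or arm 2 therefore has the same law in both instances.

If $S$ contains both arms, let $v=|X\cap S|$. Given $(U,v,\sigma)$, the law of the observation does not depend on $\theta$. On inactive levels, the law of $(v,\sigma)$ does not depend on $\theta$ either. On active levels it is
$$\tfrac12\big[(\tilde\mu H')(v)+\theta\sigma\,(\tilde\psi H')(v)\big].\tag{12}$$

In part (a), the expression (12) does not depend on $\theta$. The output $\hat k$ then has the same law in both instances, so in one of them it misses the best arm with probability at least $1/2$. Since $\pi=1$, letting $L\to\infty$ proves (a).

In part (b), the $\chi^2$-divergence between the two laws (12) is at most $8\chi(\psi,\mu)$, and it bounds their relative entropy. A draw is active with probability $1/M$. By the chain rule, the two laws of the whole adaptive history have relative entropy
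$$\mathrm{KL}\le\frac{8N\chi(\psi,\mu)}M\le\frac8{25}\ln\frac1\epsilon<\ln\frac1{4\epsilon}.$$
The Bretagnolle–Huber inequality [16, Thm. 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Hence in one instance the best arm is missed with probability greater than $\epsilon$. Finally, $\pi\tilde\psi(0)\ge(1-1/e)\psi(0)/3>\psi(0)/5$. ∎

### Proof of Lemma 2

Write $m=j-2$, $\rho_d=\rho_d(K-1)$, $\phi_d=\phi_d^{K-1}$ and $s=s_D(K-1,j-1)$. Put $b=\lceil\sqrt{n/\Lambda}\,\rceil$ and $D_1=D+b-1$.

If $D\ge n/4$, then $b=1$ and $D_1=D$. Otherwise $b-1\le n/(4\max(D,\sqrt n))$, so $D_1\le n/2$ and
$$\ln\frac{\rho_D}{\rho_{D_1}}=\sum_{i=D}^{D_1-1}\ln\Big(1+\frac{2i+1}{n-i}\Big)\le\frac{2(D_1^2-D^2)}n<2.$$
In both cases $\rho_{D_1}\ge e^{-2}\lambda_D(K-1)$.

*Localization.* By (5), the vector $\psi_0=\rho_{D_1}^{-1/2}\sum_{d\ge D_1}\phi_d(0)\phi_d$ has unit norm and satisfies $\psi_0(0)=\sqrt{\rho_{D_1}}$. Let $J$ be the Fejér polynomial of degree $b-1$, defined by
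$$J(n\sin^2t)=\Big(\frac{\sin bt}{b\sin t}\Big)^2.$$
Then $J(0)=1$, and $0\le J(w)\le\min(1,\Lambda/w)$ on $[0,n]$. The pointwise product $\psi_1=J\psi_0$ is orthogonal to all polynomials of degree below $D$. It satisfies
$$\|\psi_1\|_2\le1,\qquad\|w\,\psi_1(w)\|_2\le\Lambda,\qquad\|\psi_1\|_1\le\|J\|_2\le\sqrt{1+2\Lambda}\le2\sqrt\Lambda.$$

*The observed signal.* By (6), $\|\psi_1H'\|_2\le s$. We also claim that $\|v\,(\psi_1H')(v)\|_2\le3s\Lambda$. This is trivial for $m=0$. For $m\ge1$ and $w,v\ge1$, we have
$$v\,H'(w,v)=\frac mn\,w\,H_{K-2,j-2}(w-1,v-1).$$
The vector $w\mapsto(w+1)\psi_1(w+1)$ on $\{0,\dots,n-1\}$ has norm at most $\Lambda$ and is orthogonal to all polynomials of degree below $D^-$. The claim now follows from (6) and (7). Consequently,
$$\|(2\Lambda+v)\,(\psi_1H')(v)\|_2\le5s\Lambda.\tag{13}$$

*The base distribution.* Put $x=\Lambda/(m+2)$. The convex function $f(t)=x/(x+t)^2$ has integral less than $1$ on $[0,1]$. Let $\Theta$ have density proportional to $f$ there, and let $\nu$ be the law of $\mathrm{Bin}(n,\Theta)$. Then $\nu H'$ is the law of $\mathrm{Bin}(m,\Theta)$. Jensen's inequality for the $\mathrm{Beta}(v+1,m-v+1)$ distribution gives
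$$(\nu H')(v)\ge\frac1{m+1}\,f\Big(\frac{v+1}{m+2}\Big)\ge\frac\Lambda{(2\Lambda+v)^2}.\tag{14}$$

Set $\psi=\psi_1/(8\sqrt\Lambda)$ and $\mu=2|\psi|+(1-2\|\psi\|_1)\nu$. Since $\|\psi\|_1\le1/4$, the vector $\mu$ is a probability vector with $\mu\ge2|\psi|$ and $\mu\ge\nu/2$. Also $\psi(0)=\sqrt{\rho_{D_1}}/(8\sqrt\Lambda)$, which is of the required size. By (13) and (14),
$$\chi(\psi,\mu)\le\frac1{64\Lambda}\cdot\frac2\Lambda\cdot25s^2\Lambda^2\le s^2.\qquad\blacksquare$$

### Proof of Corollary 2

Write $\lambda_d=\lambda_d(K)$. For $d\le j/2$, we have
$$\ln\frac1{\lambda_d(j)}=\Big(1+O\Big(\frac{d^2}{j^2}\Big)\Big)\frac{d(d+1)}j.\tag{15}$$

(i) Let $\gamma=(K-j)/j$, and let $d$ be the first index with $T\kappa_d\le1$. Then $1\le d\le j$. By (9), $\lambda_{d-1}^\gamma\ge\kappa_{d-1}>1/T$. Hence $\Psi^2\ge\lambda_d/2\ge T^{-1/\gamma}/6$.

Conversely, let $d_0=\sqrt{K\ln T/\gamma}\le\sqrt{2j\ln T}=o(j)$. For $d\ge d_0$, we have $\lambda_d\le T^{-1/\gamma}$. For $d<d_0$, (15) gives $T\kappa_d\ge T^{1-o(1)}\lambda_d^\gamma$. Since $\lambda/(1+T'\lambda^\gamma)\le(T')^{-1/\gamma}$ for all $\lambda,T'>0$ and $\gamma\geq1$, it follows that $\Psi^2\le T^{-(1-o(1))/\gamma}$. As $(\ln T)/\gamma\to\infty$, the logarithmic factors in Theorem 3 are absorbed in the $o(1)$.

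(ii) The lower bound is (10) with $d=0$. For the upper bound, let $d_0=\lceil\sqrt{K\ln T}\,\rceil=o(K)$. Then $\rho_{d_0}(K)\le2/T$. By (5) and (15),
$$\Gamma^2\le\frac2T+\frac1{\alpha T}\sum_{d<d_0}\frac{2d+1}K\exp\Big(-\Big(2-\frac1a-o(1)\Big)\frac{d(d+1)}K\Big)=O(1/T).$$
Now apply (11).

(iii) Stirling's formula gives $\ln(1/\lambda_d(K))=Kh(d/K)+O(\ln K)$ uniformly in $d<K$. In $\Psi^2$, the indices $d\ge j$ contribute the exponent $h(a)$, and the indices $d<j$ contribute the inner minimum. Theorem 3 then gives the limit.

Put
$$G_a(x)=2h(x)-a\,h(x/a)=\sum_{i\ge1}\frac{(2-a^{1-2i})\,x^{2i}}{i(2i-1)}.$$
If $G_a\ge0$ on $[0,a]$, the inner minimum equals $t$ and is attained at $x=0$. If $G_a(x)<0$ for some $x<a$, then every $t\in(h(x),h(a))$ gives a limit strictly below $\min\{t,h(a)\}$.

Let $i_0$ be the index of the first negative coefficient of $G_a$. All later coefficients are negative, so $G_a(x)/x^{2i_0}$ is nonincreasing on $(0,a]$. Thus $G_a\ge0$ on $[0,a]$ if and only if $G_a(a)=2h(a)-2a\ln2\ge0$. Since $h(a)/a$ is increasing, this is equivalent to $a\ge a^*$. ∎
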